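\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\dcut}{d^{\mathrm{cut}}}

\title{A short proof of localization in\\ iterative refinement of inverse factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the localization theorem of
Rubensson, Artemov, Kruchinina, and Rudberg [arXiv:1812.04919]. The
theorem concerns the iterative refinement that merges inverse factors of
the two diagonal blocks of a Hermitian positive definite matrix $S$, run
in exact arithmetic with fixed order and tolerance. It assumes that $S$
has bounded condition number, and that $S$ and the two given factors
decay exponentially with respect to a distance of polynomial volume
growth. It concludes, uniformly in the dimension, that the iterates decay
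at any smaller rate and that the errors and corrections also decay away
from the cut between the blocks.

Our proof has two steps. A change of sign of the off-diagonal blocks and
a scalar identity bound the number of iterations. One estimate for a sum
over walks then gives both kinds of decay, since every walk that
contributes to an error or a correction crosses the cut.
\end{abstract}

\section{Introduction}
Electronic structure calculations in a nonorthogonal basis lead to
eigenproblems $Hx=\lambda Sx$ with a Hermitian positive definite overlap
matrix $S$. A change of basis by an inverse factor, that is, a matrix $Z$
with
\begin{equation}
  Z^*SZ=I,
\end{equation}
removes $S$ from the problem. For large systems this is affordable only
if few entries matter, both in $Z$ and in the matrices formed on the way
to $Z$.

Niklasson's iterative refinement~\cite{Niklasson} improves an approximate
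inverse factor using only matrix sums and products. Rubensson, Bock,
Holmstr\"om, and Niklasson~\cite{RBHN} obtain the first approximation by
cutting the index set in two and factorizing the two diagonal blocks
separately. Rubensson, Artemov, Kruchinina, and Rudberg~\cite{RAKR}
rearranged this method so that the work of merging the two factors is
concentrated near the cut; see~\cite{ARR} for a parallel implementation.
Their main theoretical result is the localization
theorem~\cite[Theorem~9]{RAKR}, which is Theorem~\ref{thm:main} below.
Our references to~\cite{RAKR} use the numbering of the arXiv version.

The only earlier proof known to us is the original one. It bounds the
number of iterations using Cauchy interlacing, a theorem of Ostrowski,
and an identity for the coefficients of the error polynomial. It then
follows the decay through one multiplication at a time, lowering the rate
at each. This takes four auxiliary results: on products with decay in
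distance, on products with row or column decay away from a subset, on
products with decay away from the cut, and on the passage from one kind
of decay to the other~\cite[Theorems~5 and~7, Corollary~8, and
Lemma~10]{RAKR}.

In the present note we keep the plan of first bounding the number of
iterations, but then multiply everything out before making any estimate.
Each matrix entry becomes a sum over walks in the index set, and both
kinds of decay reduce to the fact that a walk is at least as long as the
distance between any two of its vertices. One estimate thereby replaces
the four auxiliary results. The eigenvalue theorems are also avoided, by
comparing $S$ with the matrix whose off-diagonal blocks have the opposite
sign. The tools are elementary and have precedents, which are credited
after the proofs. No result of~\cite{RAKR} is used.

Section~\ref{sec:refinement} defines the iterations and bounds their
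error. Section~\ref{sec:localization} states and proves the localization
theorem, and Section~\ref{sec:conclusion} contains concluding remarks.

\section{Iterative refinement from a binary decomposition}
\label{sec:refinement}
Let the index set $\{1,\dots,n\}$ be cut into two nonempty sets $I_A$ and
$I_C$, and split the Hermitian matrix $S$ accordingly as $S=D+F$. Given
$Z_A$ and $Z_C$ with $Z_A^*AZ_A=I$ and $Z_C^*CZ_C=I$, we write
\begin{equation}\label{eq:blocks}
  D=\begin{bmatrix}A&0\\0&C\end{bmatrix},\qquad
  F=\begin{bmatrix}0&B\\B^*&0\end{bmatrix},\qquad
  Q=\begin{bmatrix}Z_A&0\\0&Z_C\end{bmatrix},
\end{equation}
so that $Q^*DQ=I$. Fix an integer $m\geq1$ and a tolerance
$\varepsilon>0$, and let
\begin{equation}
  p(x)=\sum_{k=0}^m b_kx^k,\qquad b_0=1,\qquad
  b_k=\frac{2k-1}{2k}\,b_{k-1}.
\end{equation}
\emph{Regular refinement}~\cite[Algorithm~1]{RAKR} starts from $Z_0=Q$
and computes
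\begin{equation}\label{eq:regular}
  \delta_i=I-Z_i^*SZ_i,\qquad Z_{i+1}=Z_i\,p(\delta_i).
\end{equation}
\emph{Localized refinement}~\cite[Algorithm~2]{RAKR} starts from $Z_0=Q$
and $\delta_0=-Q^*FQ$ and computes
\begin{equation}\label{eq:local}
  M_i=Z_i\sum_{k=1}^m b_k\delta_i^k,\qquad
  Z_{i+1}=Z_i+M_i,\qquad
  \delta_{i+1}=\delta_i-Z_{i+1}^*SM_i-M_i^*SZ_i.
\end{equation}
Both stop at the first $i$ with $\|\delta_i\|_2\leq\varepsilon$.
Arithmetic is exact throughout. The two iterations produce the same
matrices, because $I-Q^*SQ=-Q^*FQ$ and
$Z_{i+1}^*SZ_{i+1}-Z_i^*SZ_i=Z_{i+1}^*SM_i+M_i^*SZ_i$.

\begin{lemma}\label{lem:error}
If $S$ is positive definite and
$\lambda_{\max}(S)\leq\kappa\lambda_{\min}(S)$, then
\begin{equation}\label{eq:error}
  \|\delta_i\|_2\leq\left(\frac{\kappa-1}{\kappa+1}\right)^{(m+1)^i},
  \qquad i=0,1,\dots.
\end{equation}
\end{lemma}
\begin{proof}
With $J=\operatorname{diag}(I,-I)$ we have $D-F=JSJ$, so $D-F$ and $D+F$
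have the same eigenvalues. Hence, in the positive semidefinite order,
\[
  D\pm F\preceq\lambda_{\max}(S)\,I\preceq\kappa\,(D\mp F).
\]
Congruence with $Q$ gives $I\mp\delta_0\preceq\kappa(I\pm\delta_0)$,
which is~\eqref{eq:error} for $i=0$.

Since $\delta_i$ is Hermitian, \eqref{eq:regular} gives
$\delta_{i+1}=r(\delta_i)$ with $r(x)=1-(1-x)p(x)^2$. The relation
$2(k+1)b_{k+1}=(2k+1)b_k$ cancels all terms of $p-2(1-x)p'$ but the
highest, so
\begin{equation}\label{eq:derivative}
  r'=p\,\bigl(p-2(1-x)p'\bigr)=(2m+1)\,b_m\,x^m\,p.
\end{equation}
As $b_k>0$, $r(0)=0$, and $r(1)=1$, the polynomial $r$ is a convex
combination of $x^{m+1},\dots,x^{2m+1}$. Thus
$\|\delta_{i+1}\|_2\leq\|\delta_i\|_2^{m+1}$ whenever
$\|\delta_i\|_2\leq1$, and~\eqref{eq:error} follows by induction.
\end{proof}

The case $i=0$ is a form of Wielandt's classical inequality, see
e.g.~\cite{LinSinnamon}, and conjugation by $J$ is a familiar device for
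block matrices. The corresponding bound in~\cite[Theorem~2]{RAKR} is the
weaker $1-1/\kappa$. The error reduction is also known, see
\cite{Niklasson} and~\cite[Section~3]{RAKR}. The cancellation
in~\eqref{eq:derivative} expresses the vanishing derivatives at $\pm1$ of
the sign function polynomials $y\,p(1-y^2)$~\cite{KenneyLaub}. Positivity
of residual coefficients is used for related iterations by Guo and
Lu~\cite{GuoLu}.

\section{Localization}\label{sec:localization}
We refer to indices as vertices and equip them with a pseudometric $d$.
The distance $\dcut(u)$ from a vertex $u$ to the cut is its distance to
the nearest vertex on the other side, that is, in $I_C$ if $u\in I_A$ and
in $I_A$ if $u\in I_C$. To express decay with distance and decay away
from the cut in one formula, we put
\begin{equation}
  \hat d(u,v)=\max\bigl\{d(u,v),\ \dcut(u),\ \dcut(v)\bigr\}.
\end{equation}

\subsection{Localization in iterative refinement}
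We state the theorem for a single matrix. Since the constant $c'$ does
not depend on $n$, it applies uniformly to the sequences of matrices
considered in~\cite{RAKR}.

\begin{theorem}[Rubensson, Artemov, Kruchinina, and Rudberg]
\label{thm:main}
Let $S=D+F$ and $Q$ be as in~\eqref{eq:blocks}, with $S$ positive
definite and $\lambda_{\max}(S)\leq\kappa\lambda_{\min}(S)$. Assume that,
for positive constants $\gamma$, $\beta$, $c$, and $\alpha$,
\begin{align}
  |\{v: d(u,v)<R\}|&\leq\gamma R^\beta
    &&\text{for all $u$ and all $R\geq1$},\label{eq:growth}\\
  |S_{uv}|,\ |Q_{uv}|&\leq ce^{-\alpha d(u,v)}
    &&\text{for all $u,v$}.\label{eq:decay}
\end{align}
Let $0<\alpha'<\alpha$. Then there is a constant $c'$, depending only on
$m,\varepsilon,\kappa,\gamma,\beta,c,\alpha$, and $\alpha'$, such that in
both regular and localized refinement, for every $i$ up to and including
the stopping index,
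\begin{equation}\label{eq:claim}
  |[Z_i]_{uv}|\leq c'e^{-\alpha'd(u,v)}
  \quad\text{and}\quad
  |X_{uv}|\leq c'e^{-\alpha'\hat d(u,v)}
  \qquad\text{for all $u,v$},
\end{equation}
where $X$ is any of the matrices
\begin{equation}\label{eq:list}
  \delta_i^k\ \ (1\leq k\leq m),\qquad M_i,\qquad SM_i,\qquad
  Z_{i+1}^*SM_i,\qquad M_i^*SZ_i.
\end{equation}
\end{theorem}

By a \emph{word} of degree $L\geq1$ we mean a product $W=X_1\cdots X_L$
with each factor taken from $S$, $F$, $Q$, and $Q^*$.

\begin{lemma}\label{lem:walks}
Assume \eqref{eq:growth} and~\eqref{eq:decay}. Let $0<\alpha'<\alpha$,
$\omega=\alpha-\alpha'$, and
$K=\sum_{R=1}^\infty\gamma R^\beta e^{-\omega(R-1)}<\infty$. Every word
$W$ of degree $L$ satisfies
\begin{equation}
  |W_{uv}|\leq(cK)^Le^{-\alpha'd(u,v)}\qquad\text{for all $u,v$}.
\end{equation}
If $W$ contains the factor $F$, the same holds with $\hat d$ in place of
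$d$.
\end{lemma}
\begin{proof}
The entry $W_{uv}$ is the sum, over all sequences of vertices, or
\emph{walks}, $w=(w_0,\dots,w_L)$ from $w_0=u$ to $w_L=v$, of the terms
$\prod_{t=1}^L[X_t]_{w_{t-1}w_t}$. Every factor $X_t$ obeys the bound
in~\eqref{eq:decay}, so a term has magnitude at most
$c^Le^{-\alpha\ell(w)}$, where $\ell(w)=\sum_{t=1}^Ld(w_{t-1},w_t)$ is
the length of the walk.

By the triangle inequality, any two vertices of $w$ are within distance
$\ell(w)$ of each other. In particular $\ell(w)\geq d(u,v)$. If $W$
contains $F$, a walk with a nonzero term visits both $I_A$ and $I_C$. It
then has a vertex on the other side from $u$ and a vertex on the other
side from $v$, so $\ell(w)\geq\hat d(u,v)$. Writing $h$ for the relevant
lower bound, $d(u,v)$ or $\hat d(u,v)$, we obtain
\[
  |W_{uv}|\leq c^Le^{-\alpha'h}
  \sum_{w_1,\dots,w_L}\ \prod_{t=1}^Le^{-\omega d(w_{t-1},w_t)}
  \leq(cK)^Le^{-\alpha'h}.
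\]
In the last step we sum over $w_L,\dots,w_1$ in turn. Each sum is at most
$K$, since by~\eqref{eq:growth} at most $\gamma R^\beta$ vertices $w_t$
satisfy $R-1\leq d(w_{t-1},w_t)<R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Multiply out~\eqref{eq:local}, starting from $Z_0=Q$ and
$\delta_0=-Q^*FQ$. Since the adjoint of a word is a word, this writes
$Z_i$ and each matrix in~\eqref{eq:list} as a finite linear combination
of words, by a formula that depends only on $m$ and $i$. The one word in
$\delta_0$ contains $F$. If all words in $\delta_i$ contain $F$, then so
do all words in its powers, in $M_i$ and $M_i^*$, and hence in the rest
of~\eqref{eq:list} and in $\delta_{i+1}$. By induction, every word in the
matrices~\eqref{eq:list} contains $F$.

Lemma~\ref{lem:walks}, applied to each word, now gives~\eqref{eq:claim}
for each $i$, with a constant depending only on
$i,m,\gamma,\beta,c,\alpha$, and $\alpha'$. By Lemma~\ref{lem:error}, the
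stopping index is at most some $N=N(m,\varepsilon,\kappa)$. Take for $c'$
the largest of the constants with $i\leq N$.
\end{proof}

Giving up a part $\omega$ of the rate to make a sum converge is a
standard technique, see Jaffard~\cite{Jaffard} and Benzi, Boito, and
Razouk~\cite[Theorem~9.2]{BBR}, and it is also used in~\cite{RAKR}. The
first assertion of Lemma~\ref{lem:walks} is a known bound for products,
see e.g.~\cite[Lemma~C.3]{LinEtAl} for graph distances. The closest
precedent we know for the crossing argument is due to Pozza and
Tudisco~\cite[Lemma~5.1]{PozzaTudisco}. They show that modifying edges of
a graph leaves distant entries of low powers of its adjacency matrix
unchanged, because a walk through a modified edge would be too long. Here
the matrices may be dense, so long walks are not excluded but carry
exponentially small weight.

\subsection{Number of significant entries}
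The sparsity conclusions of~\cite{RAKR} follow at once from
Theorem~\ref{thm:main}. Given a threshold $\tau>0$, choose $R\geq1$ with
$c'e^{-\alpha'R}\leq\tau$; this choice does not depend on $n$. An entry
of $Z_i$ or $X$ of magnitude greater than $\tau$ must have $d(u,v)<R$, so
each row and column has at most $\gamma R^\beta$ such entries. For $X$
in~\eqref{eq:list} it must also have $\dcut(u)<R$. Thus $X$ has at most
\[
  \gamma R^\beta\,|\{u:\dcut(u)<R\}|
\]
such entries in total, a constant times the cut size.

\subsection{The assumptions}
Two assumptions of Theorem~\ref{thm:main} are worded differently
in~\cite[Theorem~9]{RAKR}. Neither difference weakens the result.

First, \eqref{eq:growth} is the growth condition of~\cite[Theorems~4
and~5]{RAKR}, required only for $R\geq1$ since it cannot hold as
$R\to0^+$. The wording of~\cite[Theorem~9]{RAKR} could be read as letting
$\gamma$ and $\beta$ depend on $R$. However, its proof invokes Theorem~5
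of that paper, and under this reading the statement would be false. To
see this, take $m=1$, $\varepsilon=1/4$, $I_A=\{1\}$, $D=Q=I$, all
entries of $B$ equal to $1/(2\sqrt n)$, and $d(u,v)=\frac12\ln n$ for
$u\neq v$. We may use $c=\alpha=1$ and $\kappa=3$, and a ball of radius
$R$ has at most $e^{2R}$ vertices. Yet $\|\delta_0\|_2>\varepsilon$, and
$[\delta_1]_{11}=3(n-1)/(16n)$ does not tend to zero although
$\dcut(1)\to\infty$.

Second, positive definiteness of $S$ is the standing assumption
of~\cite{RAKR} and is used in the proof of Theorem~9 there, but is not
repeated in its statement. If it fails, then $\|\delta_0\|_2\geq1$, and
this number is an eigenvalue of $\delta_0$ because
$J\delta_0J=-\delta_0$. Since $r(x)\geq x$ for $x\geq1$, we get
$\|\delta_i\|_2\geq\|\delta_0\|_2$ for all $i$, so the iteration stops at
$i=0$ or never. Even then our proof gives~\eqref{eq:claim} for each fixed
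$i$, as definiteness was used only to bound the stopping index.

\section{Concluding remarks}\label{sec:conclusion}
The proof separates the roles of the assumptions. The condition number
bounds the degree of the words, the volume growth makes the sum over
walks converge, and the identity $Q^*DQ=I$ puts a factor $F$ in every
word of the errors and corrections. Decay away from the cut then requires
no estimate beyond the one for decay with distance. Polynomial growth
enters only through the finiteness of $K$, so $\gamma R^\beta$ may be
replaced by any fixed subexponential function of $R$.

Like the original theorem, Theorem~\ref{thm:main} concerns one merging
step at a fixed tolerance. We make no claim about the full recursive
algorithm, in which the number of levels grows with $n$.

\end{document}
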